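# Adversarial Robustness Restores the Curse of Dimensionality for Polynomial Multi-Index Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Mousavi-Hosseini, Javanmard, and Erdogdu showed that, once the hidden directions of a $k$-index model are known, two-layer networks can learn it robustly against $\ell_2$ perturbations at a cost independent of the ambient dimension. To come within $\epsilon$ of the optimal adversarial risk, their networks use $\epsilon^{-O(k)}$ neurons. This is so even for polynomial link functions, where standard learning has no such cost. We prove that the cost is unavoidable. For Gaussian inputs and $y=\|Ux\|^2+{}$Gaussian noise, $k$ quadratic neurons are Bayes optimal without an adversary. For every sufficiently small fixed attack budget, however, the least width that attains excess adversarial risk $\epsilon$ is
$$\epsilon^{-(k-1)/3+o(1)},$$
even with unrestricted weights and a freely chosen activation at every neuron. The same exponent holds for every radially increasing polynomial link. For an explicit link of degree six, we also prove a bound that is uniform in $k$: excess risk $k^{-2}$ requires width $e^{\Omega(k)}$ with two layers, while polynomial size suffices with three. Thus robustness creates a depth separation for a target that is itself a small two-layer network.

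## 1 Introduction

Neural networks adapt to targets that depend on a few directions of the input [Bac17, DLS22]. Mousavi-Hosseini, Javanmard, and Erdogdu [MJE24] proved that this adaptivity survives $\ell_2$-bounded attacks. Under an independence assumption, the $k$ hidden directions remain an optimal representation, so the remaining task is to fit a robust predictor on $\mathbb R^k$.

Their guarantees for this task take two forms. Competing with the best polynomial of fixed degree takes $\tilde O(\epsilon^{-2})$ neurons. Competing with the best pseudo-Lipschitz predictor takes $\epsilon^{-O(k)}$ neurons. The second rate is expected when the link function is an arbitrary Lipschitz function. But it is also their only guarantee against this benchmark when the link is a polynomial, as in their end-to-end results. This leads to the following question.

> *If a small two-layer network represents the target exactly, can a small two-layer network also predict it with nearly optimal robustness?*

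The answer is negative, already for a quadratic target. Our contributions are as follows.

- For radially increasing polynomial links and small attack budgets, we show that the Bayes optimal robust predictor has a corner along a sphere, although the link, the input density and the noise density are all analytic (Theorem 2).
- For all these links, the optimal width is $\epsilon^{-(k-1)/3+o(1)}$ (Theorem 3). The lower bound concerns expressivity, so it holds with known features, infinite data and unlimited computation. Hence the exponent $O(k)$ in [MJE24] can be improved only by a constant factor, even for polynomial links (Corollary 6).
- When $k$ grows, a link of degree six rules out width $\mathrm{poly}(k,1/\epsilon)$ for two-layer networks, whereas three-layer networks of that size succeed (Theorem 4 and Proposition 5).

### 1.1 Related Works

**Model Size and Robustness.** That robust models benefit from extra capacity was observed in [MMS+18]. The law of robustness [BLN21, BS21] explains this for networks that interpolate noisy labels. For population risk, [Nak19] constructs tasks on which robust classifiers are exponentially more complex than accurate ones. The closest result is [LJZ+22], which proves exponential lower bounds on the size of robust classifiers for linearly separable data and for data on a manifold. Its argument for separable data encodes an arbitrary labeling of a grid in the support of the distribution and then counts labelings. Our distributions are explicit, have Gaussian inputs and noise, and contain no such planted complexity. They also allow us to determine the exact exponent.

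**Depth Separation.** Radial functions are known to be hard for two-layer networks [ES16, Dan17, SES19], and their approximation by ridge functions was compared with polynomial approximation in [Osk97, KLM08]. Under the Gaussian measure, [BGO26] combines Hermite expansions with rotational symmetry, and [DS26] treats arbitrary ridge functions under product measures through matrix rank. Our Lemma 8 belongs to this family of arguments and uses the classical catalecticant rank bound. In those works the hard function is the target. Here the target is easy, and the hard function is the implicitly defined minimizer of the adversarial risk. Our main task is to find its precise regularity.

**Adversarial Risk and Total Variation.** Adversarial training acts as a nonlocal total variation penalty [BGM23]. In regression, this effect can make a constant predictor optimal [Pen26]. Plateaus are also familiar from total variation denoising [Rin00]. These facts motivate our examples, but a plateau alone does not imply a width lower bound, since it could be joined smoothly to the rest of the graph. Our upper bound adapts a sign argument from the regularity theory of variational inequalities [BK74].

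**Notation.** As in [MJE24], $\varepsilon$ is the attack budget, $\epsilon$ is the tolerance, and $\tau_k$ is the uniform probability measure on $\mathbb S^{k-1}$. We write $\gamma=\mathcal N(0,I_k)$. The density of $\|z\|$ under $\gamma$ is $p(\rho)\propto\rho^{k-1}e^{-\rho^2/2}$, extended by zero to $\rho\le0$. For a function $w$ on $\mathbb R$, we set $w_\pm(u)=w(u\pm\varepsilon)$. Positive constants $c,C$ may change from line to line, and $\tilde O$ hides logarithmic factors.

## 2 Problem Setup: Network Width and Adversarial Robustness

**Statistical Model.** The adversarial risk and its Bayes value are
$$\mathrm{AR}(f)=\mathbb E\Big[\sup_{\|\delta\|\le\varepsilon}(f(x+\delta)-y)^2\Big],\qquad \mathrm{AR}^*=\inf_f\mathrm{AR}(f).$$
The infimum is over all Borel functions, and the expectation uses the completed measure.

**Assumption 1.** We have $2\le k\le d$, $x\sim\mathcal N(0,I_d)$, and $y=g(\|Ux\|)+\xi$. Here $U\in\mathbb R^{k\times d}$ has orthonormal rows, $\xi\sim\mathcal N(0,\varsigma^2)$ is independent of $x$ with $\varsigma>0$, and $g$ is an even polynomial that is strictly increasing on $[0,\infty)$.

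Our main examples are
$$g_2(\rho)=\rho^2,\qquad g_6(\rho)=\Big(\frac{\rho^2-k}{2\sqrt k}\Big)^3 .$$
For $g_6$, the moments of $y$ are bounded uniformly in $k$.

**Two-Layer Networks.** Let $\mathcal R_N$ consist of the functions $\sum_{i=1}^N\sigma_i(\langle w_i,x\rangle)$, where the $w_i$ are arbitrary and each $\sigma_i$ is any continuous function of at most polynomial growth. This includes all width-$N$ networks with ReLU or polynomial activations. We study
$$N^*(\epsilon)=\min\{N:\ \mathrm{AR}(f)\le \mathrm{AR}^*+\epsilon\text{ for some }f\in\mathcal R_N\}.$$
Powers of linear forms span the polynomials, so $N^*$ is bounded when $\varepsilon=0$. The target lies in $\mathcal R_k$ for $g_2$, and in $\mathcal R_{O(k^6)}$ for $g_6$.

We identify a function of $z=Ux$ with the predictor it induces on $\mathbb R^d$. For continuous $f$ of polynomial growth, let $f_U(z)=\mathbb E[f(x)\mid Ux=z]$, and let $\bar f$ be the average of $f_U$ over rotations of $\mathbb R^k$. Then
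$$\mathrm{AR}(\bar f)\le \mathrm{AR}(f_U)\le \mathrm{AR}(f).\tag{2.1}$$
Both steps follow from Jensen's inequality, and the second is the argument of [MJE24, Theorem 1]. If $f\in\mathcal R_N$, then $f_U\in\mathcal R_N$. We may therefore work on $\mathbb R^k$, and $N^*$ does not depend on $d$. We will also use the triangle inequality
$$\big|\sqrt{\mathrm{AR}(f_1)}-\sqrt{\mathrm{AR}(f_2)}\big|^2\le\mathbb E\sup_{\|\delta\|\le\varepsilon}(f_1-f_2)^2(z+\delta).\tag{2.2}$$

## 3 Optimal Predictors for Robust Learning

Consider a predictor $\phi(\|z\|)$ with $\phi$ nondecreasing, and extend $\phi$ by $\phi(0)$ to the negative axis. At radius $\rho$, put
$$a=\phi_+-g,\qquad b=\phi_--g,\qquad m=\frac{a+b}2,\qquad r=\frac{a-b}2\ge0 .$$
The worst-case error is $|m-\xi|+r$. With $\psi(s)=\mathbb E|s-\xi|$, the adversarial risk is therefore $\varsigma^2+J(\phi)$, where
$$J(\phi)=\int p\,\Psi(a,b)\,d\rho,\qquad \Psi(a,b)=\frac{a^2+b^2}{2}+(a-b)\,\psi\Big(\frac{a+b}2\Big).$$
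The function $\psi$ is smooth, with $\psi_0:=\psi(0)>0$, $\psi'(0)=0$ and $0<\psi''\le C$. Define the positive quantities
$$A=\partial_a\Psi=2\mathbb E[(a-\xi)\mathbf 1_{\xi<m}],\qquad B=-\partial_b\Psi=2\mathbb E[(\xi-b)\mathbf 1_{\xi>m}].\tag{3.1}$$
Equivalently, $A=a+\psi(m)+r\psi'(m)$ and $B=-b+\psi(m)-r\psi'(m)$. When $\phi$ is locally Lipschitz, differentiating in $\rho$ gives
$$A'=(1+\psi'(m))a'+r\psi''(m)m',\qquad -B'=(1-\psi'(m))b'+r\psi''(m)m'.\tag{3.2}$$
Finally, let
$$F=(pA)_--(pB)_+,\qquad \Lambda(u)=\int_u^\infty F,\qquad H=\log\frac{(pA)_-}{(pB)_+}\quad\text{on }(\varepsilon,\infty).$$
The function $F$ is the first variation of $J$, and $H$ has the same sign as $F$. The next result is proved in Appendix A.

**Proposition 1.** *Under Assumption 1, for every $\varepsilon>0$, the value $\mathrm{AR}^*$ is attained by a predictor $f^*(z)=\phi(\|z\|)$ with $\phi$ nondecreasing and locally Lipschitz. The closed support $S$ of the measure $d\phi$ lies in $(\varepsilon,\infty)$, and*
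$$0\le\phi'\le2\max(g'_-,g'_+)\quad\text{a.e. on }(\varepsilon,\infty),\tag{3.3}$$
$$\Lambda\ge0\ \text{ on }(0,\infty),\qquad \Lambda=F=H=0\ \text{ on }S.\tag{3.4}$$

From now on, $\phi$ denotes this optimal profile. We next show that it has a corner.

**Theorem 2.** *Under Assumption 1, there is $\varepsilon_0=\varepsilon_0(g,k,\varsigma)\in(0,1]$ such that the following holds for every $0<\varepsilon\le\varepsilon_0$. There are $c_0>0$ and an interval $I=[u_1-c_0,u_1+c_0]\subset(0,\sqrt k+1]$ with*
$$\phi'=0\ \text{ on }(u_1-c_0,u_1),\qquad \phi'\ge c_0\ \text{ a.e. on }(u_1,u_1+c_0).$$
*For $g=g_6$, both $\varepsilon_0$ and $c_0$ can be chosen independently of $k$, with $p,p_\pm\ge c_0$ and $|m_\pm|\le1$ on $I$.*

**Proof.** We work near a critical point $u_c$ of $g$, at a length scale $\zeta$ and a slope scale $\kappa$. We treat two cases together.

- *Fixed $g$ and $k$.* Take $u_c=0$. Write $g'(\rho)=c_g\rho^n(1+O(\rho))$ with $n\ge1$ and $c_g>0$, and fix $w\in(0,1]$ such that $g'$ increases on $[0,w]$. Set
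$$\zeta^{n+2}=\psi_0\varepsilon(k-1)/c_g,\qquad \kappa=c_g\zeta^n,\qquad q(t)=t^n-t^{-2}.$$
- *The link $g_6$.* Take $u_c=\sqrt k$ and $w=1$. Set
$$\zeta^2=\psi_0\varepsilon(2-1/k)/3,\qquad \kappa=3\zeta^2,\qquad q(t)=t^2-1.$$

Asymptotic notation in this proof refers to $\varepsilon\to0$, and it is uniform in $k$ in the second case. The uniformity rests on three facts. The variable $\|z\|-\sqrt k$ is $O(1)$-subGaussian, we have $|g_6'(\rho)|\le3(1+|\rho-\sqrt k|)^5$, and $c\le p\le C$ on $[\sqrt k,\sqrt k+2]$.

In both cases $\varepsilon=o(\zeta)$. The function $q$ increases on $(0,\infty)$, with $q(1)=0$, $q(2)>1$ and $\int_{1/2}^{3/4}q<-1/8$.

*Step 1: $\phi$ is close to $g$.* Adversarial risk dominates standard risk, so
$$\int p(\phi-g)^2\le J(\phi)\le J(g)=O(\varepsilon).$$
By (3.3), $\phi-g$ is $O(1)$-Lipschitz on $[u_c,u_c+2]$. Hence $\sup_{[u_c,u_c+2]}|\phi-g|=o(1)$. In particular, $S$ meets both $[u_c+w/8,u_c+w/4]$ and $[u_c+3w/4,u_c+w]$, because $g$ increases by at least a constant on each.

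*Step 2: an equation for $\phi'$.* Let $W=[u_c+\zeta/4,u_c+w]$. For $u\in W$ and $|s|\le3\varepsilon$, we have $g'(u+s)=(1+o(1))g'(u)$. By Step 1 and (3.3), on $W$,
$$a_\pm,b_\pm=o(1),\qquad a'_\pm,b'_\pm=O(g'),\qquad A_-,B_+=\psi_0+o(1).$$
Now use (3.2), the identities $a'_-=\phi'-g'_-$ and $b'_+=\phi'-g'_+$, and
$$\Big(\log\frac{p_-}{p_+}\Big)'=2\varepsilon\Big(1+\frac{k-1}{u^2-\varepsilon^2}\Big).$$
Almost everywhere on $W$, we obtain
$$\frac{\psi_0}2H'=\phi'-Q,\qquad Q(u)=(1+o(1))g'(u)-(1+o(1))\psi_0\varepsilon\Big(1+\frac{k-1}{u^2}\Big).\tag{3.5}$$
Write $u=u_c+\zeta t$. Then $Q=\kappa(q(t)+o(1))$ uniformly for $t\in[1/4,2]$. Since $g'$ increases and $u^{-2}$ decreases, we also have $Q\ge\kappa$ on the rest of $W$.

By (3.4), $H'=0$ a.e. on $S$. Hence
$$\phi'=Q\,\mathbf 1_S\quad\text{a.e. on }W.\tag{3.6}$$

*Step 3: a plateau extends strictly beyond $t=1$.* For $t\in[1/4,3/4]$ we have $Q<0$. Since $\phi'\ge0$, (3.6) forces $\phi$ to be constant there. Let $u_1=u_c+\zeta t_1$ be the first point of $S$ with $t_1>1/2$. Then $t_1\ge3/4$, and $u_1\le u_c+w/4$ by Step 1.

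Suppose that $t_1\le1+\eta$, where $\eta\in(0,1)$ is a constant to be chosen. Since $H(u_1)=0$, (3.5) gives
$$\frac{\psi_0}{2}H(u_c+\zeta t)=\kappa\zeta\Big(\int_t^{t_1}q+o(1)\Big),\qquad \tfrac14\le t\le t_1 .$$
The bracket is at most $q(2)\eta+o(1)$ throughout, and at most $-1/8+q(2)\eta+o(1)$ for $t\le1/2$. On this range,
$$F=(pB)_+(e^H-1)=(1+o(1))\psi_0\,p_+H,$$
and $p_+$ varies by a factor bounded independently of $\varepsilon$ and $\eta$. For a sufficiently small constant $\eta$ and all small $\varepsilon$, it follows that
$$\Lambda(u_c+\zeta/4)=\int_{u_c+\zeta/4}^{u_1}F<0 .$$
This contradicts (3.4). Therefore $t_1>1+\eta$, and so $Q\ge c\kappa$ on $[u_1,u_c+w]$.

*Step 4: the slope is positive after the plateau.* If $S$ had a gap $(u,v)$ with both endpoints in $S\cap[u_1,u_c+w]$, then (3.4) and (3.5) would give $\int_u^vQ=0$, which is impossible. By Step 1, $[u_1,u_c+3w/4]\subset S$. On this interval, (3.6) gives $\phi'\ge c\kappa$. The theorem follows with $c_0$ a small constant multiple of $\min(\zeta,\kappa)$. ∎

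## 4 Width Requirements and Guarantees

A neuron can place a corner along a hyperplane at no cost. The corner of $f^*$ lies along a sphere, and resolving it at scale $h$ takes about $h^{-(k-1)}$ directions. Rounding it at that scale costs about $h^3$ in risk. Our main theorem makes this tradeoff precise. The lower bounds of this section are proved in Appendix B, and the upper bounds in Appendix C.

**Theorem 3.** *Suppose Assumption 1 holds, and fix $0<\varepsilon\le\varepsilon_0$, with $\varepsilon_0$ from Theorem 2. Then, as $\epsilon\to0$,*
$$N^*(\epsilon)=\epsilon^{-(k-1)/3+o(1)}.$$
*The upper bound $N^*(\epsilon)=\tilde O(\epsilon^{-(k-1)/3})$ holds for every fixed $\varepsilon>0$.*

**Remark.** The exponent does not depend on the link, the noise level or the budget, and it jumps from $0$ to $(k-1)/3$ as soon as the budget is positive. The tolerance at which this rate sets in necessarily depends on the budget, because the target itself has excess adversarial risk $O(\varepsilon)$.

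### 4.1 Growing Latent Dimension

The constants in Theorem 3 depend on $k$. For $g_6$, the corner lies in the bulk of the input distribution, which gives a bound that is uniform in $k$.

**Theorem 4.** *Let $g=g_6$, and fix $\varsigma>0$, $0<\varepsilon\le\varepsilon_0(\varsigma)$ and $0<\beta<2/3$. There is $\ell_0=\ell_0(\varsigma,\varepsilon,\beta)$ such that, for all $k$ and $\epsilon$,*
$$N^*(\epsilon)>\binom k\ell\qquad\text{for every integer }\ell\text{ with }\ \ell_0\le\ell\le\min\{k/30,\ \epsilon^{-\beta}\}.$$
*In particular, $N^*(k^{-2})\ge e^{\Omega(k)}$.*

The next result shows that the form $k^{\mathrm{poly}(1/\epsilon)}$ is correct for large $k$, and that one more layer removes the obstruction.

**Proposition 5.** *In the setting of Theorem 4, for all $\epsilon\in(0,1)$, we have $N^*(\epsilon)\le k^{C/\epsilon^2}$ with $C$ independent of $k$. Moreover, some ReLU network with two hidden layers and $\mathrm{poly}(k/\epsilon)$ neurons has adversarial risk at most $\mathrm{AR}^*+\epsilon$.*

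### 4.2 Implications for Robust Feature Learning

The benchmark in [MJE24] is the least risk over a class $\mathcal F$ of pseudo-Lipschitz functions. For $g_2$ and $\varepsilon\le1$, (3.3) gives
$$|f^*(z)-f^*(z')|\le4(\|z\|+\|z'\|+1)\|z-z'\|.$$
Thus $f^*$ satisfies their Assumption 3 with growth exponent $2$ and constant $4$. If $\mathcal F$ is the class of all such functions, their benchmark equals $\mathrm{AR}^*$. Our model also satisfies their Assumptions 1 and 2, and the Hessian of the link is $2I_k$. Theorem 3 therefore yields the following.

**Corollary 6.** *For every $k\ge2$ and every sufficiently small $\varepsilon>0$, there is a model with a quadratic link that satisfies the hypotheses of [MJE24, Theorems 4 and 5], in which every two-layer network with excess adversarial risk at most $\epsilon$ has at least $\epsilon^{-(k-1)/3+o(1)}$ neurons. This holds for any feature learning oracle and any training procedure.*

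Together with their upper bound, this shows that the optimal ReLU width is $\epsilon^{-\Theta(k)}$. Without an adversary, piecewise linear interpolation of each $z_i^2$ attains excess risk $\epsilon$ with $\tilde O(\epsilon^{-1/4})$ ReLU neurons, for every fixed $k$.

## 5 Conclusion

An $\ell_2$ adversary leaves the optimal subspace of a Gaussian multi-index model unchanged, but it can make the function to be fitted on that subspace much harder to represent. For radially increasing polynomial links, we determined the exact exponent of the resulting width. Several questions remain open.

- Our lower bounds require a sufficiently small constant budget. We do not know whether the corner persists for every budget.
- The exponent $(k-1)/3$ is exact for freely chosen activations. For ReLU networks, it is determined only up to a constant factor.
- It would be interesting to identify the non-radial polynomial links that exhibit the same phenomenon.

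## A Proof of Proposition 1

*Step 1: continuous radial predictors suffice.* Clipping a predictor to $[-M,M]$ increases its worst-case error by at most $\max(|y|-M,0)$. We may therefore restrict the infimum to bounded $f$.

For bounded $f$, the map $v\mapsto\mathrm{AR}(f(\cdot+v))$ is continuous. This follows from continuity of translations in $L^1$, applied to $1+y^2$ times the joint density of $(x,y)$. By Jensen's inequality, mollifying $f$ at a vanishing scale then increases its risk by at most $o(1)$. By (2.1), it suffices to consider $\phi(\|z\|)$ with $\phi$ continuous.

*Step 2: monotone profiles suffice.* Define
$$\tilde\phi(u)=\begin{cases}\min_{v\ge u}\max(\phi,g)(v)&\text{if }\phi(u)\ge g(u),\\ \max_{0\le v\le u}\min(\phi,g)(v)&\text{if }\phi(u)\le g(u).\end{cases}$$
Both expressions are continuous and nondecreasing in $u$, and both equal $g(u)$ when $\phi(u)=g(u)$. Thus $\tilde\phi$ is continuous and nondecreasing. It lies pointwise between $\phi$ and $g$, and it is locally constant wherever it differs from $\phi$.

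Fix $\rho$, and let $T=[\max(\rho-\varepsilon,0),\rho+\varepsilon]$ be the set of radii available to the adversary. If $\tilde\phi$ is constant on $T$, its conditional risk is $\varsigma^2+(\tilde\phi-g)^2(\rho)$. This is at most the conditional risk of $\phi$ without an attack. Otherwise, $\tilde\phi$ attains its maximum and minimum over $T$ at points where it is not locally constant, so both are values of $\phi$ on $T$. In either case, replacing $\phi$ by $\tilde\phi$ does not increase the conditional risk.

*Step 3: existence.* Since $\Psi(a,b)\ge(a^2+b^2)/2$ for $a\ge b$, a minimizing sequence of nondecreasing profiles is locally bounded on $[0,\infty)$. Helly's theorem and Fatou's lemma give a nondecreasing minimizer $\phi$. We take it right-continuous, noting that replacing $\phi(0)$ by $\phi(0+)$ cannot increase $J$ because $\partial_b\Psi<0$. Let $S$ be the support of $d\phi$ in $(0,\infty)$.

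*Step 4: first variation.* We have $|\nabla\Psi|\le C(1+|a|+|b|)$ and $a,b\in L^2(p)$. Hence, whenever $\Delta_\pm\in L^2(p)$,
$$\frac{d}{ds}J(\phi+s\Delta)\Big|_{s=0}=\int p\,(A\Delta_+-B\Delta_-)=\int_{\mathbb R} F\Delta.\tag{A.1}$$
The admissible direction $\Delta=\mathbf 1_{[u,\infty)}$ gives $\Lambda(u)\ge0$ for $u>0$. The admissible direction $\Delta=\phi(0)-\phi$ gives $\int\Lambda\,d\phi\le0$ by Fubini's theorem. Since $\Lambda$ is continuous, it vanishes on $S$.

The function $F$ has one-sided limits, and therefore
$$F(u-)\ge0\ge F(u+)\qquad\text{for }u\in S.\tag{A.2}$$
On $(0,\varepsilon]$ we have $F=-(pB)_+$, whose left limits are negative. Thus $S\subset(\varepsilon,\infty)$.

*Step 5: the Lipschitz bound.* Let $u\le v$ belong to $S$, and suppose that
$$\phi(v+)-\phi(u-)>2\int_u^v\max(g'_-,g'_+).$$
As $\phi$ is nondecreasing, each of $a_-,m_-,b_+,m_+$ is then strictly larger at $v+$ than at $u-$. By (3.1), $A$ strictly increases when $a$ and $m$ both increase, and $B$ strictly decreases when $b$ and $m$ both increase. The ratio $p_-/p_+$ is nondecreasing by log-concavity. Hence $H(v+)>H(u-)$, which contradicts (A.2).

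Taking $u=v$ shows that $\phi$ has no jumps. Since $\phi$ is constant on the gaps of $S$, the case $u<v$ gives local Lipschitz continuity and (3.3). Now $F$ is continuous, so (A.2) completes the proof of (3.4). ∎

## B Lower Bound Analysis

### B.1 Nearly Optimal Predictors Are Close to $f^*$

**Lemma 7.** *Suppose $S\neq\emptyset$, and let $f:\mathbb R^k\to\mathbb R$ be continuous with $\mathrm{AR}(f)\le\mathrm{AR}^*+\epsilon$. Put $\nu=\min\{p_-\mathbb P(\xi<m_-),\ p_+\mathbb P(\xi>m_+)\}$. Then*
$$\int_\varepsilon^\infty\nu(u)\int(f-f^*)^2(u\omega)\,d\tau_k(\omega)\,du\le2\epsilon.\tag{B.1}$$
*Moreover, for every $R$ we have $\int_{\|z\|\le R}(f-f^*)^2d\gamma\le C_R\,\epsilon$, with $C_R$ independent of $f$ and $\epsilon$.*

**Proof.** Let $e_f=\sup_{\|\delta\|\le\varepsilon}|f(z+\delta)-y|$, which is convex in $f$. Comparing $f^*$ with $(f+f^*)/2$ gives
$$\mathrm{AR}^*\le\mathbb E\Big(\frac{e_f+e_{f^*}}2\Big)^2=\frac{\mathrm{AR}(f)+\mathrm{AR}^*}2-\frac14\mathbb E(e_f-e_{f^*})^2.$$
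Hence $\mathbb E(e_f-e_{f^*})^2\le2\epsilon$.

Write $f^\uparrow(z)$ and $f^\downarrow(z)$ for the maximum and minimum of $f$ on the $\varepsilon$-ball around $z$. When $\xi<m(\|z\|)$, we have $e_{f^*}=f^{*\uparrow}-y$ and $e_f\ge f^\uparrow-y$. The symmetric statement holds when $\xi>m(\|z\|)$. With $[s]^+=\max(s,0)$, this gives
$$\int\Big(\mathbb P(\xi<m)\big([f^\uparrow-f^{*\uparrow}]^+\big)^2+\mathbb P(\xi>m)\big([f^{*\downarrow}-f^\downarrow]^+\big)^2\Big)d\gamma\le2\epsilon.\tag{B.2}$$
For $u>\varepsilon$, monotonicity of $\phi$ implies
$$(f-f^*)(u\omega)\le(f^\uparrow-f^{*\uparrow})((u-\varepsilon)\omega),\qquad (f^*-f)(u\omega)\le(f^{*\downarrow}-f^\downarrow)((u+\varepsilon)\omega).$$
Writing (B.2) in polar coordinates now proves (B.1).

Let $u_0=\min S>\varepsilon$ and $u_*=(\varepsilon+u_0)/2$. The weight $\nu$ is bounded below on $[u_*,R]$, so it remains to treat $\|z\|\le u_*$. For such $z$, the set
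$$\{z':\|z'-z\|\le\varepsilon,\ \|z'\|\le u_0-\varepsilon\}$$
has Gaussian measure at least $c$. On it, $f^{*\uparrow}(z')=f^{*\downarrow}(z')=f^*(z)$ and $f^\downarrow(z')\le f(z)\le f^\uparrow(z')$. Restricting (B.2) to this set gives $(f-f^*)^2(z)\le C\epsilon$. ∎

### B.2 Radial Averages of Narrow Networks

Let $\Pi_n$ be the projection onto the degree-$n$ Hermite polynomials in $L^2(\gamma)$. It commutes with the orthogonal projection $f\mapsto\bar f$, and $\Pi_n\bar f=0$ for odd $n$. We use the standard inequality
$$\|\nabla^sP\|_{L^2(\gamma)}\le n^{s/2}\|P\|_{L^2(\gamma)}\qquad\text{for }\deg P\le n,\tag{B.3}$$
where tensors carry the Frobenius norm.

**Lemma 8.** *Every $f\in\mathcal R_N$ on $\mathbb R^k$ satisfies $\|\Pi_{2j}\bar f\|^2\le\theta_j\|\Pi_{2j}f\|^2$ for $j\ge1$, where*

1. $\theta_j\le C_kN j^{-(k-1)/2}$;
2. $\theta_j\le4^{-\ell}$ *whenever $\ell\ge1$, $\min(j,k)\ge30\ell$ and $N\le\binom k\ell$.*

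**Proof.** For unit vectors $v$, send the normalized Hermite polynomial of degree $2j$ in $\langle v,z\rangle$ to $v^{\otimes2j}$. This extends to a rotation-equivariant isometry from the range of $\Pi_{2j}$ onto the symmetric tensors, which we view as $k^j\times k^j$ matrices.

Under this map, $\Pi_{2j}f$ becomes a matrix $X$ of rank at most $N$. The invariant tensors are the multiples of $M=\int\omega^{\otimes j}(\omega^{\otimes j})^\top d\tau_k$, so $\|\Pi_{2j}\bar f\|=|\langle X,M\rangle|/\|M\|_F$. By von Neumann's trace inequality, we can take $\theta_j$ to be the fraction of $\|M\|_F^2$ carried by the $N$ largest eigenvalues of $M$.

The nonzero eigenvalues of $M$ are those of the kernel $\langle\omega,\omega'\rangle^j$ on $L^2(\tau_k)$. The largest is at most $\mathbb E|\omega_1|^j$, and $\|M\|_F^2=\mathbb E\,\omega_1^{2j}$. For fixed $k$, both moments have order $j^{-(k-1)/2}$. This proves the first bound.

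By the Funk–Hecke formula, the nonzero eigenvalues $\lambda_l$ are indexed by $0\le l\le j$ with $l\equiv j\pmod 2$. For $k\ge3$, their ratios and multiplicities are
$$\frac{\lambda_{l+2}}{\lambda_l}=\frac{j-l}{j+l+k},\qquad n_l=\frac{2l+k-2}{k-2}\binom{l+k-3}{l}.$$
Multilinear monomials are harmonic, so $n_l\ge\binom kl$. Under the hypotheses of the second bound, the $N$ largest eigenvalues therefore have $l\le\ell+1$. For $l\le3\ell$,
$$\frac{n_{l+2}\lambda_{l+2}^2}{n_l\lambda_l^2}\ge\Big(\frac{(l+k-1)(j-l)}{(l+2)(j+l+k)}\Big)^2\ge\Big(\frac{0.81\,jk}{5\ell\cdot1.05\,(j+k)}\Big)^2\ge4,$$
because $jk/(j+k)\ge15\ell$. Thus $n_{l+2\ell}\lambda_{l+2\ell}^2\ge4^\ell n_l\lambda_l^2$ for every index $l\le\ell+1$. Summing over these indices proves the second bound. ∎

### B.3 Combining the Steps

**Lemma 9.** *Let $\phi,I,c_0$ be as in Theorem 2. For every integer $s\ge2$, every smooth $P$ and every $0<h\le c_0/s$,*
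$$\frac{c_0}{\sqrt3}\,h^{3/2}\le2^s\|P-\phi\|_{L^2(I)}+h^s\|P^{(s)}\|_{L^2(I)}.$$

**Proof.** Take backward differences of order $s$ and step $h$ at $u\in[u_1,u_1+h]$. All nodes other than $u$ lie in the plateau, so the difference of $\phi$ equals $\phi(u)-\phi(u_1)\ge c_0(u-u_1)$. Its $L^2$ norm over these $u$ is at least the left side. The differences of $\phi-P$ and of $P$ have $L^2$ norms bounded by the two terms on the right. ∎

Below, we identify radial functions with their profiles. Any $f$ with excess risk at most $1$ satisfies $\|f\|_{L^2(\gamma)}\le C$, since $\mathbb E(f-y)^2\le\mathrm{AR}(f)\le\mathbb Ey^2+1$.

**Proof of the lower bound in Theorem 3.** Let $f\in\mathcal R_N$ have excess risk at most $\epsilon$. Fix $0<\eta<1/(4k)$ and an integer $s\ge2$. Constants may depend on $\eta$, $s$ and the model.

Consider the measure $d\mu=\epsilon^{\eta\|z\|^2}d\gamma$. It is a multiple of the isotropic Gaussian with variance $v=(1+2\eta\log(1/\epsilon))^{-1}$. On $\|z\|^2\le1/\eta$ we apply Lemma 7, and outside this ball the weight is at most $\epsilon$. Therefore
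$$\|f-f^*\|_{L^2(\mu)}^2\le C\epsilon .$$

After rescaling, Lemma 8 applies to the Hermite decomposition of $L^2(\mu)$, whose norms and projections we now use. Choose $j\le CN^{2/(k-1)}$ such that $\theta_i\le1/2$ for all $i\ge j$. By orthogonality, $\|\Pi_{2i}\bar f\|\le\|\Pi_{2i}(f-\bar f)\|$ for these $i$.

Set $P=\sum_{i<j}\Pi_{2i}\bar f$. Since $f^*$ is radial,
$$\|P-f^*\|\le\|f-\bar f\|+\|\bar f-f^*\|\le2\|f-f^*\|\le C\sqrt\epsilon .$$
By (B.3) after rescaling, $\|\nabla^sP\|\le C(j/v)^{s/2}$. On $I\subset(0,\sqrt k+1]$, the radial density of $\mu$ is at least $c\,\epsilon^{4k\eta}$. Lemma 9 thus gives a constant $C_1$ such that
$$h^{3/2}\le C_1\epsilon^{-2k\eta}\Big(\sqrt\epsilon+\big(h\sqrt{j/v}\big)^s\Big)\qquad\text{for }0<h\le c_0/s.$$
For small $\epsilon$, we may take $h^{3/2}=2C_1\epsilon^{1/2-2k\eta}$. Then $(h\sqrt{j/v})^s\ge\sqrt\epsilon$, and hence
$$N^{1/(k-1)}\ge c\sqrt j\ge c\sqrt v\;\epsilon^{-\frac13+\frac{4k\eta}3+\frac1{2s}}.$$
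Since $1/v$ is logarithmic in $1/\epsilon$, and since $\eta$ and $1/s$ can be arbitrarily small, the lower bound follows. ∎

**Proof of Theorem 4.** All constants in this proof are independent of $k$. Suppose that $f\in\mathcal R_N$ has excess risk at most $\epsilon$, with $N\le\binom k\ell$. Let $P=\sum_{i<30\ell}\Pi_{2i}\bar f$ in $L^2(\gamma)$. Lemma 8 and (B.3) give
$$\|\bar f-P\|_{L^2(\gamma)}\le C2^{-\ell},\qquad \|\nabla^sP\|_{L^2(\gamma)}\le C_s\ell^{s/2}.$$
By Theorem 2, both $p$ and $\nu$ are at least $c$ on $I$. By (2.1), we can apply (B.1) to $\bar f$, which gives $\|\bar f-\phi\|_{L^2(I)}\le C\sqrt\epsilon$. Lemma 9 now yields
$$h^{3/2}\le C_s\big(\sqrt\epsilon+2^{-\ell}+(h\sqrt\ell)^s\big)\qquad\text{for }0<h\le c_0/s.$$
Take $h=\ell^{-\alpha}$ with $1/2<\alpha<1/(3\beta)$, and choose $s$ with $s(\alpha-1/2)>3\alpha/2$. Since $\epsilon\le\ell^{-1/\beta}$, each term on the right is $o(h^{3/2})$ as $\ell\to\infty$. This is a contradiction for $\ell\ge\ell_0$.

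The last assertion follows by taking $\beta=1/2$ and $\ell=\lfloor k/30\rfloor$. ∎

## C Approximation Analysis

In Sections C.1–C.3, the model and the budget $\varepsilon>0$ are fixed, and constants may depend on them. If $S$ is empty, then $f^*$ is constant and there is nothing to prove. Otherwise, let $u_*=(\varepsilon+\min S)/2$. We write $\mathrm{poly}$ for a bound of the form $C(1+|u|)^C$. By (3.3), the functions $a,b,m,r$ and their derivatives satisfy such bounds.

### C.1 The Derivative of the Optimal Profile Has Bounded Variation

To match the lower bound, we must show that $\phi$ is no rougher than a function with corners, including in the tails. Define the nonnegative functions
$$V_1=p\,(1+\psi'(m)),\quad V_2=p\,(1-\psi'(m)),\quad K=\tfrac12\,p\,r\,\psi''(m),\quad V=(V_1)_-+(V_2)_+ .$$
By (3.2), almost everywhere on $\mathbb R$,
$$F'=(V+K_-+K_+)\phi'+K_-\phi'(\cdot-2\varepsilon)+K_+\phi'(\cdot+2\varepsilon)-Y,\tag{C.1}$$
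where
$$Y=\big((V_1+2K)g'-p'A\big)_-+\big((V_2+2K)g'+p'B\big)_+ .$$
Since $k\ge2$, the functions $F,V,K$ are Lipschitz on $\mathbb R$. They and their derivatives are $O(e^{-u^2/4})$, and $Y$ has bounded variation.

We have $1+\psi'(m)=2\mathbb P(\xi<m)$ and $1-\psi'(m)=2\mathbb P(\xi>m)$. The Gaussian Mills ratio bounds give $\psi''(m)\le C(1+|m|)(1\pm\psi'(m))$, as well as $pA\le\mathrm{poly}\cdot V_1$ and $pB\le\mathrm{poly}\cdot V_2$. Also, $|p'|\le\mathrm{poly}\cdot p$ on $[u_*-\varepsilon,\infty)$. Consequently,
$$K_-+K_+\le\mathrm{poly}\cdot V\ \text{ on }\mathbb R,\qquad |F'|+|V'|\le\mathrm{poly}\cdot V\ \text{ on }[u_*,\infty).\tag{C.2}$$

**Lemma 10.** *Let $D_hw=w(\cdot+h)-w$. For $|h|\le\varepsilon$, we have $\int V|D_h\phi'|\le C|h|$.*

**Proof.** Let $Z=D_h\Lambda$. Then $Z'$ is Lipschitz and vanishes at $\pm\infty$, and $Z''=-D_hF'$ is integrable. By (3.4), and because $\phi'=0$ on $(-\infty,\varepsilon]$,
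$$Z\,D_h\phi'=-\Lambda(\cdot+h)\,\phi'-\Lambda\,\phi'(\cdot+h)\le0\quad\text{a.e.}$$
Set $\chi=-\operatorname{sign}Z$ where $Z\ne0$, and $\chi=\operatorname{sign}D_h\phi'$ elsewhere. Then $|\chi|\le1$ and $\chi D_h\phi'=|D_h\phi'|$.

We have $Z''=0$ a.e. on $\{Z=0\}$. On each component of $\{Z\ne0\}$, the signs of $Z'$ at the endpoints give $\int\operatorname{sign}(Z)Z''\le0$. Hence
$$\int\chi\,D_hF'\le0 .$$

Now apply $D_h$ to (C.1). The terms in which $D_h$ falls on $V$, $K_\pm$ or $Y$ have $L^1$ norm at most $C|h|$. Multiplying by $\chi$ and integrating gives
$$\int(V+K_-+K_+)|D_h\phi'|\le\int K_-|D_h\phi'(\cdot-2\varepsilon)|+\int K_+|D_h\phi'(\cdot+2\varepsilon)|+C|h|.$$
After a shift of variables, the two integrals on the right sum to $\int(K_++K_-)|D_h\phi'|$. Cancelling this finite quantity proves the lemma. ∎

### C.2 Smoothing the Optimal Predictor

Let $\gamma_h$ be the density of $\mathcal N(0,h^2I_k)$, and set $f_h=f^**\gamma_h$ and $L=\log(1/h)$. We call a quantity *negligible* if it is $O(h^n)$ for every $n$ as $h\to0$. Gaussian tails beyond radius $L$ are negligible, even after multiplication by polynomials and by powers of $1/h$.

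**Lemma 11.** $\mathrm{AR}(f_h)\le\mathrm{AR}^*+\tilde O(h^3)$.

**Proof.** The profile of $f_h$ is $\phi_h(u)=\mathbb E\,\phi(\|ue_1+hG\|)$ with $G\sim\gamma$. It is nondecreasing for $u\ge0$, since a noncentral chi variable is stochastically increasing in its noncentrality. Extend it as a constant to the left, and let $\Delta=\phi_h-\phi$. By (3.3), $|\Delta|\le\mathrm{poly}\cdot h$.

The third derivatives of $\Psi$ are bounded by $C(1+|a-b|)$. Its Hessian, multiplied by $p$ and evaluated at $(\Delta_+,\Delta_-)$, equals
$$V_1\Delta_+^2+V_2\Delta_-^2+K(\Delta_++\Delta_-)^2 .$$
Taylor's theorem, (A.1) and (C.2) therefore give
$$J(\phi_h)-J(\phi)\le\int|F\Delta|+\int\mathrm{poly}\cdot V\Delta^2+O(h^3).$$

The region $u>L$ contributes a negligible amount. So does the region $\operatorname{dist}(u,S)>hL$, because there $\phi$ is constant within distance $hL$ of $u$. At the remaining points, $u\ge u_*$ for small $h$. Since $F=0$ on $S$, (C.2) gives $|F(u)|\le\tilde O(h)V(u)$ at these points. Thus
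$$J(\phi_h)-J(\phi)\le\tilde O(h)\int_{u_*}^LV|\Delta|+O(h^3).\tag{C.3}$$

Fix $u\in[u_*,L]$. On the event $\|G\|\le L$, the radius $u'=\|ue_1+hG\|$ satisfies $|u'-u|\le hL$ and $u'-u=hG_1+O(h^2L^2)$. Moreover, for a.e. $u$,
$$|\phi(u')-\phi(u)-\phi'(u)(u'-u)|\le\int_{-hL}^{hL}|D_t\phi'(u)|\,dt .$$
As $\mathbb E[G_1\mathbf 1_{\|G\|\le L}]=0$, it follows that
$$|\Delta(u)|\le\int_{-hL}^{hL}|D_t\phi'(u)|\,dt+\tilde O(h^2).$$
By Lemma 10, $\int_{u_*}^LV|\Delta|=\tilde O(h^2)$. Substituting into (C.3) completes the proof. ∎

### C.3 Discretizing the Directions

**Proof of the upper bound in Theorem 3.** For independent $\rho\sim p$ and $\omega\sim\tau_k$,
$$\gamma_h(z)=(2\pi h^2)^{-k/2}\,\mathbb E\cos(\rho\langle\omega,z\rangle/h).$$
Let $n=\lceil20L^2/h\rceil$. The polynomials of degree below $n$, restricted to $\mathbb S^{k-1}$, form a space of dimension $O(n^{k-1})$. By Carathéodory's theorem, some probability measure on the sphere with $N=O(n^{k-1})$ atoms agrees with $\tau_k$ on this space. Using it in place of $\tau_k$ in the formula above defines a function $\hat\gamma_h\in\mathcal R_N$.

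For $\rho\le L$ and $\|z\|\le3L$, the cosine differs from its Taylor polynomial of degree below $n$ by at most $(3eL^2/(hn))^n\le2^{-n}$. Hence $\hat\gamma_h-\gamma_h$ is uniformly negligible on $\|z\|\le3L$.

Set $\hat f=(f^*\mathbf 1_{\|\cdot\|\le2L})*\hat\gamma_h$. Convolution preserves ridge directions, so $\hat f\in\mathcal R_N$. The difference $\hat f-f_h$ is uniformly negligible on $\|z\|\le L$, and $|\hat f|\le h^{-C}$ everywhere. By (2.2) and Lemma 11,
$$\mathrm{AR}(\hat f)\le\mathrm{AR}^*+\tilde O(h^3),\qquad N=\tilde O(h^{-(k-1)}).$$
Taking $h=\epsilon^{1/3}/\log^C(1/\epsilon)$ proves the bound. ∎

### C.4 Proof of Proposition 5

Constants in this section are independent of $k$. Write $f_0(z)=g_6(\|z\|)$. The quantities $\mathrm{AR}^*$, $\|f_0\|_{L^2(\gamma)}$ and $\|f^*\|_{L^2(\gamma)}$ are all bounded by a constant.

*Two layers.* We smooth and truncate the Hermite expansion, as in [KOS08]. Let $T_tf(z)=\mathbb E_Gf(z_t)$, where $z_t=e^{-t}z+\sqrt{1-e^{-2t}}\,G$ and $G\sim\gamma$. Then
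$$T_tf^*(z+\delta)-T_tf_0(z)-\xi=\mathbb E_G\big[f^*(z_t+e^{-t}\delta)-f_0(z_t)-\xi\big].$$
Since $z_t\sim\gamma$ and $f_0$ has degree six, Jensen's inequality gives
$$\sqrt{\mathrm{AR}(T_tf^*)}\le\sqrt{\mathrm{AR}^*}+\|T_tf_0-f_0\|_{L^2(\gamma)}\le\sqrt{\mathrm{AR}^*}+Ct.$$
By Taylor's formula and (B.3),
$$\Big\|\sup_{\|\delta\|\le\varepsilon}|\Pi_nf^*(\cdot+\delta)|\Big\|_{L^2(\gamma)}\le e^{\varepsilon\sqrt n}\,\|\Pi_nf^*\|_{L^2(\gamma)}.$$
Truncate $T_tf^*=\sum_ne^{-nt}\Pi_nf^*$ at degree $\ell=\lceil4/t^2\rceil$. By (2.2) and $\varepsilon\le1$, this changes $\sqrt{\mathrm{AR}}$ by at most $C\sum_{n>\ell}e^{-nt/2}\le Ct$.

With $t=c\epsilon$, we obtain a polynomial of degree $\ell=O(\epsilon^{-2})$ and excess risk at most $\epsilon$. It is a sum of at most $\binom{k+\ell}{\ell}\le k^{C/\epsilon^2}$ ridge polynomials.

*Three layers.* Write $f^*(z)=\Phi(\|z\|^2)$, and let $R=C_2k/\epsilon$ for a large constant $C_2$. By (3.3), and since $\phi$ is constant on $[0,\varepsilon]$, both $|\Phi|$ and the Lipschitz constant of $\Phi$ are at most $CR^C$ on $[0,R^2]$.

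The first hidden layer computes piecewise linear interpolants of each $z_i^2$ on $[-R,R]$. The second applies to their sum a piecewise linear interpolant of $\Phi$, held constant outside $[0,R^2]$. With $\mathrm{poly}(k/\epsilon)$ knots, the resulting ReLU network is within $c\epsilon$ of $f^*$ on $\|z\|\le R$, and it is bounded by $CR^C$ everywhere. Since $\mathbb P(\|z\|>R-1)\le e^{-cR^2}$, the claim follows from (2.2). ∎
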